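\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\A}{\bm A}
\newcommand{\Q}{\bm Q}
\newcommand{\s}{\bm s}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\stackrel{d}{=}}

\title{Provable Identification of Post-Nonlinear Mixtures\\ Under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A post-nonlinear (PNL) mixture passes each channel of a linear mixture through an unknown monotone distortion. Lyu and Fu showed that a null space of the mixing system can identify the distortions even when the latent components are dependent. Their criterion needs the data to lie exactly on a low-dimensional manifold, and it becomes infeasible once the channels are noisy. This work establishes identifiability of the noisy model $\bm x=\bm g(\A\s+\bm e)$ when the distortions, the mixing matrix, the latent distribution and the noise distributions are {\it all unknown}. With $K$ latent components, $M\geq K+2$ channels suffice to remove the distortions, whereas the classical three-block approach to noisy latent variable models needs $2K+1$. The result holds for every latent density that is positive and continuous on a domain and has three moments, for almost every $\A$, for all strictly monotone distortions, and for all noise laws in a dense nonparametric class. The signal subspace and the latent and noise distributions are identified as well, unless $\s$ has an independent Gaussian component. One redundant channel is shown to be enough when the noise is known to be Gaussian. A consistent rank-based estimator is also given.
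\end{abstract}

\section{Introduction}
The post-nonlinear (PNL) model describes sensors that respond nonlinearly to linear mixtures of latent components. The main task is to identify and remove the unknown responses, because what remains is a linear mixture. Early guarantees drew on properties of the latent components or on side information, such as independence \cite{taleb,achard}, a simplex structure \cite{yang}, or a second view \cite{multiview}. Lyu and Fu \cite{lyufu} showed that {\it redundancy} can replace these assumptions. If there are more channels than components, the undistorted channels obey a linear relation, and restoring this relation removes the distortions.

Their argument concerns the support of the data, and so it does not survive noise. When each channel receives independent noise before its distortion, the data fill an $M$-dimensional region and obey no exact relation. Deconvolving first is not an option either: the noise is additive only in the coordinates that one is trying to find, and its distribution is unknown. Any single channel can be explained equally well by a different distortion and a different noise law. Does redundancy alone still tell distortion from noise, and how much redundancy is needed?

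We show that two redundant channels suffice, whatever the number of components. The contributions are the following.

\noindent{\bf Nonlinearity Removal Under Unknown Noise.} We state the null space criterion at the level of distributions and prove that, for $M\geq K+2$, each of its solutions removes the distortions up to affine maps (Theorem~\ref{thm:main}). The components may be dependent, and may be Gaussian or not. Every channel has its own unknown noise law, of any strength. Only the mixing matrix is assumed to be generic.

\noindent{\bf Identification of the Whole Model.} The criterion also recovers the signal subspace, the noise laws and the latent law, up to the unavoidable affine ambiguities, if there is no independent Gaussian component. With $M\geq 2K+1$ this exception disappears, and the components need not have a density (Theorem~\ref{thm:all}).

\noindent{\bf One Redundant Channel, and Estimation.} For Gaussian noise of unknown variances, $M=K+1$ is enough for every nondegenerate latent law (Theorem~\ref{thm:gauss}). An example shows that this fails when the shape of the noise is unknown. We also prove consistency of an estimator that uses only ranks (Theorem~\ref{thm:finite}).

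\noindent{\bf Notations.} We write $\bm a_m^\top$ for the $m$th {\it row} of $\A$, ${\cal R}(\cdot)$ and ${\cal N}(\cdot)$ for range and null spaces, $\deq$ for equality in distribution, and $\partial_{\bm v}$ for the derivative along $\bm v$. A vector is {\it dense} if it has no zero entry. A real random variable is {\it non-lattice} if no set $\alpha+\beta\mathbb Z$ contains it almost surely.

\section{Background}
\subsection{PNL Mixtures and the Null Space Criterion}
The noiseless PNL model is $\bm x=\bm g(\A\s)$, where $\A\in\R^{M\times K}$ and $\bm g$ acts entrywise. The criterion of \cite{lyufu} seeks an entrywise invertible $\bm f$ and a dense orthonormal $\Q$ with
\begin{equation}\label{eq:old}
\Q^\top\bm f(\bm x)=\bm 0\quad\text{for all data points }\bm x .
\end{equation}
For generic $\A$, $K$ locally free components and $K<M\leq K(K+1)/2$, it is shown there that every solution with twice differentiable $f_m\circ g_m$ makes these compositions affine.

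\subsection{Noisy Mixture Models}
We study the model
\begin{equation}\label{eq:model}
\bm x=\bm g(\bm z),\qquad \bm z=\bm u+\bm e,\qquad \bm u=\A\s,
\end{equation}
where each $g_m:\R\to\R$ is strictly monotone and $\s,e_1,\ldots,e_M$ are independent. The entries of $\s$ may depend on each other. This is a probabilistic form of the nonmetric factor analysis of Kruskal and Shepard \cite{ks}. Its parametric versions are known as factor copulas \cite{ohpatton}.

Several neighboring models are understood. For linear $\bm g$, the classical results include Kotlarski's lemma \cite{kotlarski}, the characterization theorems in \cite{klr}, and the Anderson--Rubin condition \cite{ar}, which requires $M\geq 2K+1$. Unknown noise added {\it after} the nonlinearity can be deconvolved under tail and dependence conditions \cite{gll,halva}, since it is additive in the observed coordinates.

For noise that is not additive in the data, the usual approach splits the channels into three conditionally independent blocks; see \cite{amr} for finite latent spaces and \cite{hs,zheng} for continuous ones. In the continuous case, two of the blocks must each determine the latent law. Under \eqref{eq:model}, such a block has at least $K$ channels, so this approach again needs $M\geq 2K+1$. The recent work \cite{hu} weakens injectivity through Kruskal ranks for linear measurements, and treats nonlinear ones under high-level assumptions. Transformation models with a scalar latent effect have been studied for panel data \cite{evdokimov}. To our knowledge, no published result identifies \eqref{eq:model} with a number of redundant channels that does not grow with $K$.

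\section{Proposed Approach}
We first specify the noise class.

\begin{Def}[Admissible Noise]\label{def:noise}
A law on $\R$ is admissible if it has mean zero and finite moments of all orders, and
\begin{itemize}
\item[a)] it has a positive, locally absolutely continuous density with finite Fisher information;
\item[b)] its characteristic function $\varphi$ has no zeros, and $-(\log\varphi)''(t)=\int \ee^{\ii tx}\zeta(dx)$ for a finite signed measure $\zeta$.
\end{itemize}
\end{Def}

Condition b) is a finite-variance form of quasi-infinite divisibility \cite{lps}. By Kolmogorov's formula, it holds with $\zeta\geq0$ for every infinitely divisible law of finite variance. Thus the centered Gaussian, Laplace, logistic and Gumbel laws, and all their convolutions, are admissible.

Up to centering, the class is dense in total variation among all densities (cf.\ \cite{lps}). Indeed, any density is close to a Gaussian convolved with a finitely supported lattice law. After a small exponential tilt, the characteristic function of the lattice law has no real zeros. Its logarithm is then a linear function plus a smooth periodic one, which gives b).

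Fix an integer $D\leq M-K$. In place of \eqref{eq:old}, we ask that the transformed data be distributed as a signal in a subspace plus independent noise:
\begin{subequations}\label{eq:crit}
\begin{align}
\text{find }~&\bm f=[f_1,\ldots,f_M]^\top,~\Q\in\R^{M\times D},\text{ and the laws of }\bm r,\eps_1,\ldots,\eps_M\\
\text{s.t. }~&\bm f(\bm x)\deq\bm r+\bm\eps,\qquad \Q^\top\bm r=\bm 0,\qquad \E\|\bm r\|_2<\infty,\label{eq:critb}\\
&\bm r,\eps_1,\ldots,\eps_M\text{ are independent and each }\eps_m\text{ is admissible},\\
&f_m\text{ is strictly monotone},\quad\Q^\top\Q=\bm I,\quad \Q\text{ has no zero row}.
\end{align}
\end{subequations}
Here $f_m$ is defined on the range of $g_m$. The fitted signal $\bm r$ need not have a density, and the fitted subspace need not be generic.

\subsection{Provable Nonlinearity Removal}

\begin{Assumption}[Latent Components]\label{as:s}
The vector $\s$ has a density $p$ that is positive and continuous on a connected open set ${\cal S}\subseteq\R^K$ and zero elsewhere. In addition, $\E\|\s\|_2^3<\infty$.
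\end{Assumption}

Components on a simplex are covered by eliminating one of them and absorbing the offset into $\bm g$.

\begin{Theorem}[Nonlinearity Removal Under Unknown Noise]\label{thm:main}
Let $2\leq D\leq M-K$ and let Assumption~\ref{as:s} hold. For all $\A$ outside a Lebesgue null set that depends only on $p$, the following is true. For all strictly monotone $g_m$ and all admissible $e_m$ in \eqref{eq:model}, the criterion \eqref{eq:crit} has a solution, and every solution satisfies
\begin{equation}\label{eq:affine}
f_m\circ g_m(z)=c_mz+d_m\quad\text{for all }z\in\R,\ m\in[M],
\end{equation}
with constants $c_m\neq0$ and $d_m$.
\end{Theorem}

One may always take $D=2$, so $K$ need not be known. The distortions are identified on the whole real line, even if $\s$ is bounded.

We say that $\s$ has an {\it independent Gaussian component} if, after an invertible linear change of coordinates, one coordinate is Gaussian and independent of the others.

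\begin{Theorem}[Subspace, Noise and Latent Distribution]\label{thm:all}
Under \eqref{eq:model} with admissible noise, suppose that one of the following holds:
\begin{itemize}
\item[a)] the conditions of Theorem~\ref{thm:main} hold and $\s$ has no independent Gaussian component;
\item[b)] $K<D\leq M-K$, any $K$ rows of $\A$ are linearly independent, $\E\|\s\|_2^3<\infty$, and each $\bm a_m^\top\s$ is non-lattice.
\end{itemize}
Then every solution of \eqref{eq:crit} satisfies \eqref{eq:affine} and, with $\bm C={\rm Diag}(c_1,\ldots,c_M)$,
\begin{equation}\label{eq:laws}
\bm\eps\deq\bm C\bm e,\qquad \bm r\deq\bm C\A\s+\bm d .
\end{equation}
\end{Theorem}

Thus the law of the {\it noiseless linear} mixture is recovered up to channel gains and offsets, and linear unmixing results can be applied to it. Some Gaussian exception in a) is unavoidable. For Gaussian $\s$ and $\bm e$, the noise variances are generically unidentifiable already in linear factor analysis when $(M-K)^2<M+K$ \cite{ar}.

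The idea of the proof is as follows. The relation $\Q^\top\bm r=\bm 0$ involves unobserved variables. A Stein identity converts it into a sum of operators, each acting on one channel, that annihilates the data distribution. Two redundant channels force these operators to be {\it differential} operators in the true noiseless coordinates. Genericity of $\A$ then forces their coefficients to be polynomials, and this leaves only affine distortions. The middle step is analogous to the rigidity of sums of single-site operators on error-detecting quantum codes \cite{ek}.

We use three lemmas. For an admissible $\eps$ with characteristic function $\varphi_\eps$ and measure $\zeta$, define
\[
({\cal T}G)(y)=\int\frac{G(y+x)-G(y)}{x}\,\zeta(dx),
\]
where the integrand is $G'(y)$ at $x=0$. For $\zeta\geq0$, this is the operator in the Stein identity for infinitely divisible laws \cite{ah}. Directly from the definitions,
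\begin{equation}\label{eq:T}
\|{\cal T}G\|_\infty\leq|\zeta|(\R)\,\|G'\|_\infty,\qquad {\cal T}\ee^{\ii t\,\cdot}=-\ii(\log\varphi_\eps)'(t)\,\ee^{\ii t\,\cdot}.
\end{equation}
The first lemma applies the Stein identity after an unknown change of variable, with no growth condition on its derivative.

\begin{Lemma}[Stein Identity Under a Distortion]\label{lem:stein}
Let $y=r+\eps$, where $\eps$ is admissible and independent of $(r,W)$, and $W$ is bounded. Let $k$ be an increasing $C^1$ diffeomorphism of $\R$ with $\E|k(y)|^3<\infty$, and put $G_t=\ee^{\ii tk}$. Then there is a finite function $B_0$ with $\E B_0(y)<\infty$ and
\[
\int\Big|\frac{G_t(\cdot+x)-G_t(\cdot)}{x}\Big|\,|\zeta|(dx)\leq(2+|t|)B_0(\cdot).
\]
Moreover, ${\cal T}G_t$ is pointwise continuous in $t$, and $\E[\eps\, G_t(y)W]=\E[({\cal T}G_t)(y)W]$.
\end{Lemma}

The second lemma is the classical device behind the Darmois--Skitovich theorem \cite{klr}.

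\begin{Lemma}[Ridge Functions]\label{lem:ridge}
Let $\Omega\subseteq\R^n$ be connected and open, and let $\bm w_1,\ldots,\bm w_L$, $L\geq 2$, be pairwise linearly independent. Suppose that $F_l$ is locally integrable on the interval $\bm w_l^\top\Omega$ and that $\sum_lF_l(\bm w_l^\top\s)=0$ a.e.\ on $\Omega$. Then each $F_l$ is a.e.\ a polynomial of degree at most $L-2$.
\end{Lemma}

The third lemma lets us treat {\it every} latent density. Although $p$ is arbitrary, only countably many directions are exceptional for it.

\begin{Lemma}[Exceptional Directions]\label{lem:generic}
Let $K\geq2$ and let Assumption~\ref{as:s} hold. There is a countable union ${\cal D}_p$ of lines through the origin with the following property. Let $\bm a_1,\ldots,\bm a_M\notin{\cal D}_p$ be pairwise linearly independent, and let $F_m$ be real and locally integrable on $\bm a_m^\top{\cal S}$. Suppose that
\[
\Big(\sum_mF_m(\bm a_m^\top\s)\Big)p={\cal L}p\quad\text{as distributions on }{\cal S},
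\]
for some linear differential operator ${\cal L}$ with real polynomial coefficients. Then each $F_m$ is a.e.\ a polynomial.
\end{Lemma}

The lemmas are proved in Appendices~\ref{app:stein} and \ref{app:ridge}. They allow us to name the null set in Theorem~\ref{thm:main}. Let $\Lambda_p$ be the subspace of all $\bm v$ with $\overline{\cal S}+\R\bm v=\overline{\cal S}$. We require that
\begin{itemize}
\item[(G1)] any $K$ rows of $\A$ are linearly independent;
\item[(G2)] if $K\geq2$, no row of $\A$ lies in ${\cal D}_p$;
\item[(G3)] if $\Lambda_p\neq\{\bm 0\}$, no row of $\A$ is orthogonal to $\Lambda_p$.
\end{itemize}
These conditions hold for almost every $\A$.

\medskip
\noindent{\bf Proof of Theorems~\ref{thm:main} and \ref{thm:all}}: Steps 1--4 use only (G1), $2\leq D\leq M-K$, the third moment of $\s$, and the non-lattice property. These hold in all cases under consideration.

Write ${\cal N}={\cal N}(\A^\top)$. The coordinate functionals $\bm\nu\mapsto\nu_m$ are pairwise linearly independent on ${\cal N}$. Otherwise ${\cal R}(\A)={\cal N}^\perp$ would contain a nonzero vector with at least $M-2\geq K$ zero entries, contrary to (G1). In particular, ${\cal N}$ contains a dense unit vector. Complete it to an orthonormal $\Q$ with columns in ${\cal N}$. Together with $\bm f=\bm g^{-1}$, $\bm r=\bm u$ and $\bm\eps=\bm e$, this solves \eqref{eq:crit}.

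Now take any solution. Since $\Q$ has no zero row, ${\cal R}(\Q)$ also contains a dense vector. Put $h_m=f_m\circ g_m$ and $\bm y=\bm h(\bm z)$. After changing signs in the solution, we may assume that each $h_m$ is increasing. Admissible densities are bounded, so $z_m$ and $y_m$ have positive continuous densities. Their distribution functions satisfy $F_{y_m}\circ h_m=F_{z_m}$. Hence $h_m$ is a $C^1$ diffeomorphism of $\R$. Let $k_m=h_m^{-1}$.

\medskip
\noindent{\it Step 1: A null space identity for the observed data.}
Let ${\cal T}_m$ be the operator of the fitted noise $\eps_m$, and let $\varphi_m$ be the characteristic function of the true noise $e_m$. Define
\[
H_{m,t}(z)=h_m(z)\ee^{\ii tz}-({\cal T}_m\ee^{\ii tk_m})(h_m(z)).
\]
By Lemma~\ref{lem:stein}, $|H_{m,t}|\leq(2+|t|)B_m$ with $\E B_m(z_m)<\infty$. In the representation $\bm y=\bm r+\bm\eps$, $\bm z=\bm k(\bm y)$, the same lemma gives, for $\bm\sigma\in\R^M$,
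\begin{equation}\label{eq:stein}
\E\Big[H_{m,\sigma_m}(z_m)\prod_{l\neq m}\ee^{\ii\sigma_lz_l}\Big]=\E\big[(y_m-\eps_m)\ee^{\ii\bm\sigma^\top\bm z}\big]=\E\big[r_m\ee^{\ii\bm\sigma^\top\bm z}\big].
\end{equation}
The left side depends only on the law of $\bm z$, so we may also evaluate it using $\bm z=\bm u+\bm e$. Set
\[
R_m(t,w)=\frac{\E H_{m,t}(w+e_m)}{\varphi_m(t)\,\ee^{\ii tw}} .
\]
This is defined and continuous in $t$ whenever $\E B_m(w+e_m)<\infty$, hence for almost every $w$ under the law of $u_m$. Multiply \eqref{eq:stein} by $q_m$, where $\bm q\in{\cal R}(\Q)$, sum over $m$, and divide by $\prod_l\varphi_l(\sigma_l)$. Since $\bm q^\top\bm r=0$,
\begin{equation}\label{eq:key}
\sum_mq_m\,\E\big[R_m(\sigma_m,u_m)\,\ee^{\ii\bm\sigma^\top\bm u}\big]=0,\qquad\bm\sigma\in\R^M,\ \bm q\in{\cal R}(\Q).
\end{equation}

\medskip
\noindent{\it Step 2: $R_m$ is a polynomial in $t$.}
Fix $\bm\sigma$ and a dense $\bm q$. The function $\rho_m(t)=\E[R_m(t,u_m)\ee^{\ii\bm\sigma^\top\bm u}]$ is continuous by dominated convergence. Adding $\bm\nu\in{\cal N}$ to $\bm\sigma$ leaves $\bm\sigma^\top\bm u$ unchanged, so \eqref{eq:key} gives
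\[
\sum_mq_m\rho_m(\sigma_m+\nu_m)=0,\qquad\bm\nu\in{\cal N}.
\]
By Lemma~\ref{lem:ridge} on ${\cal N}$, each $\rho_m$ is a polynomial of degree at most $M-2$.

Let $\ell_0,\ldots,\ell_{M-2}$ be the Lagrange polynomials for the nodes $0,\ldots,M-2$. For each $t$, the integrable variable $R_m(t,u_m)-\sum_j\ell_j(t)R_m(j,u_m)$ is then orthogonal to every $\ee^{\ii\bm\sigma^\top\bm u}$, so it vanishes almost surely. Using rational $t$ and continuity, we obtain that almost surely
\begin{equation}\label{eq:poly}
R_m(t,u_m)=\sum_{j=0}^{J}\beta_{m,j}(u_m)(\ii t)^j\quad\text{for all }t .
\end{equation}
The $\beta_{m,j}(u_m)$ are integrable. They are real because $R_m(-t,w)=\overline{R_m(t,w)}$. Setting $t=0$ gives
\begin{equation}\label{eq:b}
\beta_{m,0}(w)=\E h_m(w+e_m).
\end{equation}
We take $J\geq0$ to be the smallest integer for which \eqref{eq:poly} holds for all $m$.

Replace $\bm\sigma$ by $\bm\sigma+t\bm\nu$ in \eqref{eq:key} and collect the coefficient of $(\ii t)^j$. For $0\leq j\leq J$, $\bm q\in{\cal R}(\Q)$ and $\bm\nu\in{\cal N}$,
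\begin{equation}\label{eq:system}
\sum_mq_m\nu_m^j\sum_{n=j}^J\binom nj\E\big[\beta_{m,n}(u_m)(\ii\sigma_m)^{n-j}\ee^{\ii\bm\sigma^\top\bm u}\big]=0 .
\end{equation}
For $j=J$, this says that $\sum_mq_m\nu_m^J\beta_{m,J}(u_m)=0$ almost surely. By continuity, one null set serves for all $\bm q$ and $\bm\nu$. If $J\geq1$, differentiating with respect to $\bm\nu\in{\cal N}$ yields
\begin{equation}\label{eq:alpha}
\bm\alpha:=\big[q_m\nu_m^{J-1}\beta_{m,J}(u_m)\big]_{m=1}^M\in{\cal N}^\perp={\cal R}(\A).
\end{equation}
From now on, $\bm\nu\in{\cal N}$ is a fixed dense vector.

\medskip
\noindent{\it Step 3: If $J=0$, then \eqref{eq:affine} and \eqref{eq:laws} hold.}
Fix a channel and drop its index. Let $w$ be a value for which $\E B(w+e)<\infty$ and $R(t,w)=\beta_0(w)$ for all $t$. Put $Y=h(w+e)$. Then
\begin{equation}\label{eq:cond}
\E[YG(Y)-({\cal T}G)(Y)]=\beta_0(w)\,\E G(Y)
\end{equation}
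for all $G=\ee^{\ii tk}$. Fourier inversion and the bound in Lemma~\ref{lem:stein} extend \eqref{eq:cond} to $G=\Gamma\circ k$ with $\Gamma\in C_c^\infty$. Since $k$ is a $C^1$ diffeomorphism, mollification and \eqref{eq:T} extend it to all $G\in C_c^1$. Cutoffs and dominated convergence then extend it to $G(y)=\ee^{\ii\tau y}$.

For this $G$, \eqref{eq:T} and \eqref{eq:cond} show that $\chi(\tau)=\E\ee^{\ii\tau Y}/\varphi_\eps(\tau)$ solves $\chi'=\ii\beta_0(w)\chi$. Therefore $h(w+e)\deq\beta_0(w)+\eps$. Comparing quantiles,
\[
h(w+x)=\beta_0(w)+F_\eps^{-1}(F_e(x))\quad\text{for all }x\in\R .
\]
The numbers $\delta$ for which $h(\cdot+\delta)-h(\cdot)$ is constant form a closed subgroup of $\R$. It contains the difference of any two values $w$ as above. Since $u$ is non-lattice, the subgroup is $\R$. Thus $h-h(0)$ is additive and continuous, and $h(z)=cz+d$. Both noises are centered, so $\eps\deq ce$. Dividing characteristic functions in \eqref{eq:critb} gives $\bm r\deq\bm C\bm u+\bm d$.

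\medskip
\noindent{\it Step 4: If $D>K$, then $J=0$.}
Suppose that $J\geq1$. Choose a value of $\bm u$ at which \eqref{eq:alpha} holds and not all $\beta_{m,J}(u_m)$ vanish. Let $n_0$ be the number of those that do vanish. The linear map $\bm q\mapsto\bm\alpha$ on ${\cal R}(\Q)$ is nonzero and has rank at least $D-n_0$. Its image consists of vectors of ${\cal R}(\A)$ with $n_0$ prescribed zeros. By (G1), these form a space of dimension $\max\{0,K-n_0\}$. Hence $n_0<K$ and $D\leq K$.

This proves Theorem~\ref{thm:all}~b), and also both theorems when $K=1$. In the remaining steps, $K\geq2$, $J\geq1$, and Assumption~\ref{as:s} and (G1)--(G3) hold.

\medskip
\noindent{\it Step 5: The coefficients are polynomials, and each $u_m$ ranges over $\R$.}
The law of $u_m$ is equivalent to Lebesgue measure on the interval ${\cal I}_m=\bm a_m^\top{\cal S}$. The $\beta_{m,j}$ are locally integrable there, since $p$ is locally bounded below on ${\cal S}$. Let $\bm L=\A(\A^\top\A)^{-1}$, with rows $\bm l_m^\top$. Put $\bm\sigma=\bm L\bm\theta$ in \eqref{eq:system}, so that $\bm\sigma^\top\bm u=\bm\theta^\top\s$. Inverting the Fourier transform gives, as distributions on $\R^K$,
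\begin{equation}\label{eq:pde}
\sum_mq_m\nu_m^j\sum_{n=j}^J\binom nj(-\partial_{\bm l_m})^{n-j}\big[\beta_{m,n}(\bm a_m^\top\s)\,p\big]=0 .
\end{equation}
Suppose that all $\beta_{m,n}$ with $n>j$ are polynomials, which is vacuous for $j=J$. Then \eqref{eq:pde} has the form
\[
\Big(\sum_mq_m\nu_m^j\beta_{m,j}(\bm a_m^\top\s)\Big)p={\cal L}p,
\]
where ${\cal L}$ has polynomial coefficients. Take $\bm q$ dense and apply Lemma~\ref{lem:generic} with (G2). By downward induction, {\it every $\beta_{m,j}$ is a.e.\ a polynomial on ${\cal I}_m$}. We identify it with this polynomial.

Next we show that the leading coefficients are constant. Write the entries of \eqref{eq:alpha} as $\alpha_m(\bm a_m^\top\s)$. By (G1), any $K+1$ rows of $\A$ satisfy a relation $\sum\eta_m\bm a_m=\bm 0$ that is unique up to scale, with all $\eta_m\neq0$. Differentiating $\sum\eta_m\alpha_m(\bm a_m^\top\s)=0$ gives $\sum\eta_m\alpha_m'(\bm a_m^\top\s)\bm a_m=\bm 0$. Hence the values $\alpha_m'(\bm a_m^\top\s)$ agree on these rows, and so on all rows. They are functions of pairwise independent linear forms, so they equal a constant:
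\[
q_m\nu_m^{J-1}\beta_{m,J}'\equiv\lambda(\bm q)\quad\text{for all }m\text{ and all }\bm q\in{\cal R}(\Q).
\]
Since $D\geq2$, some nonzero $\bm q\in{\cal R}(\Q)$ has $q_1=0$. For this vector $\lambda(\bm q)=0$, so $\beta'_{m,J}\equiv0$ for at least one $m$. It follows that $\lambda(\bm q)=0$ for all $\bm q$. A dense $\bm q$ now shows that every $\beta_{m,J}$ is constant.

For dense $\bm q$, the vector $\bm\alpha$ is thus a nonzero constant element of ${\cal R}(\A)$, and $\bm v=J\bm L^\top\bm\alpha\neq\bm 0$. The case $j=J-1$ of \eqref{eq:pde} reads
\begin{equation}\label{eq:flow}
\partial_{\bm v}p=\pi p\ \text{ on }\R^K,\qquad\pi(\s)=\sum_mq_m\nu_m^{J-1}\beta_{m,J-1}(\bm a_m^\top\s).
\end{equation}
Choose a polynomial $\Pi$ with $\partial_{\bm v}\Pi=\pi$. Then $\ee^{-\Pi}p$ is invariant under translations along $\bm v$, and so is its support $\overline{\cal S}$. Hence $\Lambda_p\neq\{\bm 0\}$. By (G3), $\bm a_m^\top\overline{\cal S}=\R$. Therefore ${\cal I}_m=\R$ for every $m$.

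\medskip
\noindent{\it Step 6: Each $h_m$ is affine.}
Drop the channel index again. By \eqref{eq:b} and Step 5, $\E h(w+e)$ equals a polynomial $\beta_0(w)$ for a.e.\ $w\in\R$. For two such points $w>w_0$, monotonicity gives
\[
\beta_0(w)-\beta_0(w_0)\geq\Pr(0\leq e\leq1)\,\big(h(w)-h(w_0+1)\big).
\]
With the analogous bound for $w<w_0$, this shows that $h$ has polynomial growth.

Let $\psi$ be a Schwartz function whose Fourier transform has compact support in $\R\setminus\{0\}$. Since $\varphi$ is smooth and has no zeros, $\psi$ is the convolution of the density of $e$ with another such function $\psi_1$. All moments of $\psi_1$ vanish, so $\int h\psi=\int\beta_0\psi_1=0$. The Fourier transform of $h$ is therefore supported at the origin, and $h$ is a polynomial.

Suppose that $\deg h\geq2$. Then $k'$ is bounded and tends to zero at $\pm\infty$. For fixed $t$, the function ${\cal T}\ee^{\ii tk}$ has the same two properties, by dominated convergence. In the identity
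\[
\ee^{-\ii tw}\,\E\big[({\cal T}\ee^{\ii tk})(h(w+e))\big]=\E\big[h(w+e)\ee^{\ii te}\big]-\varphi(t)R(t,w),
\]
the left side thus tends to zero as $w\to\infty$. The right side is a.e.\ a polynomial in $w$, by Step 5. So both sides vanish a.e. Integrating over the law of $u$ gives $\E[({\cal T}\ee^{\ii tk})(y)]=0$.

By Lemma~\ref{lem:stein}, $\E[\eps\,\ee^{\ii tk(y)}]=0$ for all $t$, where $y=r+\eps$. Since $k$ is injective, $\E[\eps\mid y]=0$. But $\E[\eps y]=\E\eps^2>0$, a contradiction. Hence $h$ is affine, and Theorem~\ref{thm:main} is proved.

\medskip
\noindent{\it Step 7: If $J\geq1$, then $\s$ has an independent Gaussian component.}
For affine $h_m$, \eqref{eq:T} shows that $R_m(t,w)$ equals $c_mw$ plus a function of $t$. So $\pi$ in \eqref{eq:flow} is affine. With the constant $\kappa=\partial_{\bm v}\pi$, a version of $p$ satisfies
\[
p(\s+t\bm v)=p(\s)\exp\big(t\pi(\s)+\kappa t^2/2\big).
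\]
Integrability forces $\kappa<0$. Write $\s=\s_0+t\bm v$ with $\pi(\s_0)=0$. In these coordinates the density is proportional to $p(\s_0)\ee^{\kappa t^2/2}$, so $t$ is Gaussian and independent of $\s_0$. Under the conditions of Theorem~\ref{thm:all}~a) we must therefore have $J=0$, and Step 3 applies. \hfill$\blacksquare$

\subsection{The Case of One Redundant Channel}
The second redundant channel can be dropped if the noise is known to be Gaussian.

\begin{Theorem}[Gaussian Noise]\label{thm:gauss}
Under \eqref{eq:model}, let the $e_m$ be centered Gaussian with unknown positive variances. Assume that ${\cal N}(\A^\top)$ contains a dense vector and that no $\bm a_m^\top\s$ is almost surely constant. The law of $\s$ is otherwise arbitrary. Then every solution of \eqref{eq:crit} with $D=1$ and Gaussian $\eps_m$ satisfies \eqref{eq:affine}.
\end{Theorem}

The proof is in Appendix~\ref{app:gauss}. The statement fails for general admissible noise, as a classical symmetry shows. Let $E_1,E_2,V$ be independent, with $E_m$ standard exponential and $\Pr(V=n)\propto2^{-n}/n$ for $n\geq1$. Put
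\[
z_m=\log E_m-\log V,\qquad m=1,2 .
\]
After centering $\log E_m$, this is \eqref{eq:model} with $K=1$, $M=2$, admissible noise and a non-lattice source.

Let $\Psi(t)=\E\ee^{-tV}$. The law of $(U_1,U_2)=(\Psi(\ee^{z_1}),\Psi(\ee^{z_2}))$ is a Frank copula, which satisfies $(1-U_1,1-U_2)\deq(U_1,U_2)$ \cite{frank}. Hence
\[
h(z)=\log\Psi^{-1}\big(1-\Psi(\ee^z)\big)
\]
satisfies $(h(z_1),h(z_2))\deq(z_1,z_2)$, and gives a solution of \eqref{eq:crit} with $D=1$. It is not affine, because $h(z)\sim-\ee^z$ as $z\to\infty$. So the three channels that Theorem~\ref{thm:all}~b) requires for $K=1$ cannot be reduced to two. Related two-channel ambiguities occur in PNL causal models \cite{zh}.

\subsection{Estimation from Finite Samples}
The criterion \eqref{eq:crit} constrains only the copula of the data, so it can be fitted from ranks. Let $\vartheta$ collect $\Q$ and the laws of $\bm r,\eps_1,\ldots,\eps_M$, subject to the constraints in \eqref{eq:crit} that do not involve $\bm f$. Let $C_\vartheta$ and $F_{\vartheta,m}$ be the copula and the marginal distribution functions of $\bm r+\bm\eps$.

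Fix a set $\Theta$ of such parameters that is compact when laws carry the weak topology. Given $N$ i.i.d.\ samples with empirical copula $\widehat C$ and empirical marginals $\widehat F_m$, choose $\widehat\vartheta\in\Theta$ and $\widehat{\bm f}$ by
\[
\|C_{\widehat\vartheta}-\widehat C\|_\infty\leq\inf_{\vartheta\in\Theta}\|C_\vartheta-\widehat C\|_\infty+\frac1N,\qquad\widehat f_m=F_{\widehat\vartheta,m}^{-1}\circ\widehat F_m .
\]

\begin{Theorem}[Consistency]\label{thm:finite}
Assume the conditions of Theorem~\ref{thm:main}, and that $\Theta$ contains the parameters of a solution of \eqref{eq:crit} with increasing $\bm f$. Then, almost surely as $N\to\infty$, $\widehat h_m=\widehat f_m\circ g_m$ satisfies
\[
\frac{\widehat h_m(z)-\widehat h_m(0)}{\widehat h_m(1)-\widehat h_m(0)}\longrightarrow z\quad\text{uniformly on bounded sets.}
\]
\end{Theorem}

\noindent{\bf Proof}: Almost surely, $\widehat C$ and $\widehat F_m$ converge uniformly to the copula $C$ and the marginals $F_{x_m}$ of $\bm x$. Hence $C_{\widehat\vartheta}\to C$. Every subsequence of $\widehat\vartheta$ has a further subsequence that converges to some $\vartheta\in\Theta$. The $F_{\vartheta,m}$ are continuous and strictly increasing. Along this subsequence, the copulas therefore converge to $C_\vartheta$, and the quantile functions converge locally uniformly on $(0,1)$. So $C_\vartheta=C$, and $f_m=F_{\vartheta,m}^{-1}\circ F_{x_m}$ solves \eqref{eq:crit}. Moreover, $\widehat h_m\to f_m\circ g_m$ locally uniformly. The limit is affine and nonconstant by Theorem~\ref{thm:main}, and the claim follows. \hfill$\blacksquare$

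\section{Conclusion}
We showed that the null space principle for PNL mixtures persists under noise of unknown distribution. Two redundant channels identify the distortions for any number of dependent components. Outside a Gaussian exception, they also identify the subspace, the noise laws and the latent law.

Some limitations remain. First, our one-channel counterexample has a discrete source. We do not know whether $M=K+1$ suffices under Assumption~\ref{as:s} when the noise shape is unknown. Second, Definition~\ref{def:noise} excludes bounded noise and noise with polynomial tails. Third, Theorem~\ref{thm:finite} gives neither a convergence rate nor an efficient algorithm.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:stein}}\label{app:stein}
Let $\gamma^2$ be the Fisher information of $\eps$, and let $p_\eps$ be its density. By the Cauchy--Schwarz inequality,
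\[
p_\eps(w)=\int_{-\infty}^wp_\eps'\leq\gamma\sqrt{F_\eps(w)},\qquad\text{and likewise}\qquad p_\eps(w)\leq\gamma\sqrt{1-F_\eps(w)}.
\]
By Jensen's inequality, the density $p_y$ and distribution function $F_y$ of $y$ satisfy the same bounds. Put $\eta=\sqrt{\min\{F_y,1-F_y\}}$. Then $p_y\leq\gamma\eta$, and so $\eta$ is $(\gamma/2)$-Lipschitz. Since $k(y)$ has a third moment,
\[
C_0:=\int\eta(w)k'(w)\,dw=\int\sqrt{\min\{\Pr(k(y)\leq z),\Pr(k(y)>z)\}}\,dz<\infty .
\]
Define
\[
\Delta(w,x)=\frac{\min\{1,|k(w+x)-k(w)|\}}{|x|}\quad(x\neq0),\qquad\Delta(w,0)=k'(w).
\]
We bound $\E\Delta(y,x)$ uniformly in $x$. For $x=0$, it is at most $\gamma C_0$. For $x\neq0$, we split the expectation in two.

The event $\{\eta(y)\leq\gamma|x|\}$ has probability at most $\min\{1,2\gamma^2x^2\}\leq\sqrt2\gamma|x|$, because $F_y(y)$ is uniform. It contributes at most $\sqrt2\gamma$.

If $\eta(w)>\gamma|x|$, then $\eta(w+\tau x)\geq\eta(w)/2$ for $\tau\in[0,1]$, so $p_y(w)\leq2\gamma\eta(w+\tau x)$. Since $\Delta(w,x)\leq\int_0^1k'(w+\tau x)\,d\tau$, this region contributes at most
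\[
2\gamma\int_0^1\!\!\int\eta(w+\tau x)k'(w+\tau x)\,dw\,d\tau=2\gamma C_0 .
\]

Hence $B_0(w)=\int\Delta(w,x)|\zeta|(dx)$ satisfies $\E B_0(y)<\infty$. It is finite everywhere, because $\Delta(w,\cdot)$ is bounded. The difference quotients of $G_t$ are at most $(2+|t|)\Delta$. This gives the stated bound and, by dominated convergence, the continuity in $t$.

It remains to prove the identity. By \eqref{eq:T}, $\E[\eps G(w+\eps)]=\E[({\cal T}G)(w+\eps)]$ for every $w$ when $G=\ee^{\ii t\,\cdot}$. Fourier inversion extends this to $G\in C_c^\infty$, and mollification extends it to $G\in C_c^1$. Conditioning on $(r,W)$ gives $\E[\eps G(y)W]=\E[({\cal T}G)(y)W]$ for $G\in C_c^1$.

Apply this to $G=\chi(k/n)\ee^{\ii tk}$, where $\chi\in C_c^\infty$ equals one near the origin. These functions are uniformly bounded, and their difference quotients are bounded by a fixed multiple of $\Delta$. Letting $n\to\infty$ proves the identity for $G_t$. \hfill$\blacksquare$

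\section{Proofs of Lemmas~\ref{lem:ridge} and \ref{lem:generic}}\label{app:ridge}
\noindent{\bf Lemma~\ref{lem:ridge}.} Fix $l$. For each $j\neq l$, choose $\bm v_j$ with $\bm w_j^\top\bm v_j=0$ and $\bm w_l^\top\bm v_j=1$. Apply $\prod_{j\neq l}\partial_{\bm v_j}$ to the equation, in the sense of distributions. All terms but the $l$th disappear, and we get $F_l^{(L-1)}=0$ on the interval $\bm w_l^\top\Omega$. \hfill$\blacksquare$

\medskip
\noindent{\bf Lemma~\ref{lem:generic}.} Call a function on ${\cal S}$ a {\it ridge sum} if it is a finite sum of terms $F(\bm w^\top\s)$, with $\bm w\neq\bm 0$ and $F$ real and locally integrable on $\bm w^\top{\cal S}$. Let ${\cal W}_p$ be the set of differential operators ${\cal L}$ with real polynomial coefficients such that ${\cal L}p=\Phi p$ on ${\cal S}$ for some ridge sum $\Phi$. Since $p>0$ on ${\cal S}$, the function $\Phi$ is determined a.e.\ by ${\cal L}$ and depends linearly on it.

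The space of all differential operators with polynomial coefficients has countable dimension. So its subspace ${\cal W}_p$ has a finite or countable basis. For each basis element, fix one representation of its ridge sum. Let ${\cal D}_p$ be the union of the lines $\R\bm w$ over all directions used. Then, for {\it every} ${\cal L}\in{\cal W}_p$, the function $\Phi$ has a representation with finitely many directions, all in ${\cal D}_p$.

The operator in the lemma belongs to ${\cal W}_p$. Hence $\sum_mF_m(\bm a_m^\top\s)$ equals a.e.\ a ridge sum with directions in ${\cal D}_p$. Merge the parallel terms of the latter. The remaining directions and the $\bm a_m$ are pairwise linearly independent, and Lemma~\ref{lem:ridge} shows that each $F_m$ is a polynomial. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
The densities of $\bm z$ and $\bm y=\bm h(\bm z)$ and their marginals are positive and real analytic. As in the main proof, each $h_m$ is therefore a real-analytic diffeomorphism of $\R$. Let $P$ be the log-density of $\bm z$. Call a function {\it additive} if it is a sum of functions of single coordinates. Let $\mathfrak g$ be the space of real-analytic vector fields $\xi=\sum_m\xi_m(z_m)\partial_m$ for which $\xi P$ is additive. Such fields map additive functions to additive functions, so $\mathfrak g$ is a Lie algebra.

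Let $\bm\nu\in{\cal N}(\A^\top)$ be dense. Differentiating the Gaussian convolution and using $\bm\nu^\top\bm u=0$ gives
\[
\sum_m\nu_m{\rm Var}(e_m)\,\partial_mP=-\bm\nu^\top\bm z .
\]
After rescaling the coordinates, we may thus assume that $\sum_m\partial_m\in\mathfrak g$. The log-density of $\bm y$, evaluated at $\bm h(\bm z)$, differs from $P$ by an additive function. So the same computation for $\bm y$ gives a field in $\mathfrak g$ whose $m$th component is a nonzero multiple of $1/h_m'$, for every $m$.

Fix $m$. If $\partial_m\partial_lP\equiv0$ for all $l\neq m$, then $z_m$ is independent of the other coordinates. Dividing characteristic functions shows the same for $u_m$. But $u_m$ is a linear function of the other entries of $\bm u$, so it would be constant. Hence $\omega=\partial_m\partial_lP\not\equiv0$ for some $l\neq m$. Applying $\partial_m\partial_l$ to $\xi P$ gives
\begin{equation}\label{eq:inv}
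\xi\omega+(\xi_m'+\xi_l')\,\omega=0,\qquad\xi\in\mathfrak g .
\end{equation}
Freeze all coordinates except $z_m$ at a point where $\omega\neq0$. Locally, \eqref{eq:inv} is then a first-order linear equation for $\xi_m$, whose inhomogeneous term ranges over a finite-dimensional space. By analyticity, the space $\mathfrak g_m$ of $m$th components is finite-dimensional.

By Lie's theorem, a finite-dimensional Lie algebra of analytic vector fields on a line has dimension at most three \cite{olver}. The space $\mathfrak g_m$ contains $1$ and is closed under differentiation, so its complexification is spanned by functions $z^j\ee^{\lambda z}$. Closure under brackets leaves only subspaces of ${\rm span}\{1,z,z^2\}$ or of ${\rm span}\{1,\ee^{\lambda z},\ee^{-\lambda z}\}$, with $\lambda$ real or purely imaginary. This holds for every channel, so $\mathfrak g$ is finite-dimensional.

The function $1/h_m'\in\mathfrak g_m$ has no zeros, and $h_m$ is unbounded in both directions. In the polynomial and real exponential cases, this forces $h_m'$ to be constant.

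It remains to exclude $\mathfrak g_m={\rm span}\{1,\cos\kappa z,\sin\kappa z\}$ with $\kappa>0$. Componentwise differentiation acts on the complexification of $\mathfrak g$. In this case, its generalized eigenspace for $\ii\kappa$ contains a field with nonzero $m$th component. By the list above, the components of this field are $b_j\ee^{\ii\kappa z_j}$, with $b_m\neq0$. Its real part is
\[
\xi=\sum_j|b_j|\sin\big(\kappa(z_j-z_j^\circ)\big)\,\partial_j\in\mathfrak g
\]
for some point $\bm z^\circ$. Let $\Phi_t$ be the flow of $\xi$. By \eqref{eq:inv},
\[
\omega(\bm z)=\omega(\Phi_t(\bm z))\,\Phi_{t,m}'(z_m)\,\Phi_{t,l}'(z_l).
\]
For $\bm z$ near $\bm z^\circ$ and $t\to-\infty$, the trajectory stays bounded, $0<\Phi'_{t,l}\leq1$, and $\Phi_{t,m}'\to0$. So $\omega$ vanishes near $\bm z^\circ$, and hence everywhere. This contradiction shows that each $h_m$ is affine. \hfill$\blacksquare$

\end{document}
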